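\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N_0}
\newcommand{\cA}{\mathcal A}
\newcommand{\cV}{\mathcal V}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\err}{\operatorname{err}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\sgn}{\operatorname{sign}}

\title{Which regression models can be converted into which?\\ A classification of index models with Gaussian covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Converting a generalized regression model into a linear one makes linear screening methods available for it. We determine when one index model can be converted into another. The covariates are Gaussian with arbitrary dimension and unknown covariance, and the response depends on a fixed number of linear indices through a known link. We attach a graded polynomial algebra to each link. Let $j^*$ be the first degree in which the algebra of the target is not contained in that of the source. A nearly linear time algorithm turns $2n$ source observations into $n$ target observations, keeping the covariance and multiplying the coefficients by any $\rho\le c(\log n)^{-3/2}$. Its total variation error is $O(\sqrt n\rho^{j}+1/n)$ for every fixed $j\le j^*$. Conversely, suppose that $n\rho^{2j^*}$ exceeds a power of $\log n$ and the dimension is a sufficiently large power of $n$. Then every procedure that uses polynomially many observations has error tending to one for some coefficients. Thus conversion with subpolynomial shrinkage, in all dimensions, is governed exactly by inclusion of algebras. For one index, the nontrivial classes are the numerical semigroups and their doubles, the shrinkage can be polylogarithmic, and logarithmic shrinkage is sometimes necessary. It follows that links with the same algebra have the same polynomial-time sample exponent in any screening, estimation or testing problem, provided algorithms must tolerate shrinkage by some small power of the dimension.
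\end{abstract}

\section{Introduction}

\subsection{Problem formulation}

Variable screening with correlated predictors is best understood in the linear model (Wang, 2009; Wang and Leng, 2016). Jiang, Ma and Wang (2024) proposed to reach logistic, Poisson and other generalized regression models by first converting them into linear ones. Their proposal raises a basic question. When can data from one regression model be turned into data from another, without knowing the coefficients or the covariance of the predictors? The answer tells us which models need a theory of their own.

Fix $r\ge1$, and let $\gamma$ be the standard normal law on $\R^r$. A \emph{link} $P$ is a conditional law $P(\cdot\mid z)$ of a response $Y$, with values in a standard Borel space, given $z\in\R^r$. We also write $P$ for the joint law of $(z,Y)$ when $z\sim\gamma$. For a positive definite $p\times p$ matrix $\Sigma$ and $B\in\R^{p\times r}$ with $\tau=\|\Sigma^{1/2}B\|_2\le1$, let $P_{\Sigma,B}$ be the law of $(x,Y)$ in the model
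\begin{equation}\label{model}
x\sim N(0,\Sigma),\qquad z=B^\top x+(I_r-B^\top\Sigma B)^{1/2}\xi,\qquad Y\mid x,z\sim P(\cdot\mid z),
\end{equation}
where $\xi\sim\gamma$ is independent of $x$. If $B^\top\Sigma B=I_r$, this is the usual multi-index model, which includes the generalized linear models. Shrinking $B$ replaces part of the index by noise, and $\tau$ is the signal strength. For $r=1$, the links $Y=z$, $Y=\sgn(z)$ and $Y=|z|$ give linear regression, probit regression and phase retrieval.

A \emph{converter} from a source link $P$ to a target link $Q$, with shrinkage $\rho\in(0,1]$, is a randomized map from $N$ observations to $n$ observations. It may depend on $P$, $Q$ and $\rho$, but not on $\Sigma$ or $B$. Its error is
\[
\err(\Sigma,B)=\mathrm{TV}\bigl(\text{law of the output when the input is }P_{\Sigma,B}^{\otimes N},\ Q_{\Sigma,\rho B}^{\otimes n}\bigr).
\]
The output has the same covariance, the same active variables and the same index space as the input. If the error is small, every procedure designed for $Q$ can be used for $P$ and keeps its guarantees at the coefficient $\rho B$.

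\subsection{Main results and contributions}

We attach to each link a graded algebra $\cA(P)$ of polynomials in $r$ variables. Let $j^*\in\{1,2,\dots,\infty\}$ be the first degree in which $\cA(Q)$ is not contained in $\cA(P)$. Our contributions are as follows.

(i) For each fixed $j\le j^*$ and $\rho\le c(\log n)^{-3/2}$, we construct a converter from $2n$ to $n$ observations with error $O(\sqrt n(\rho\tau)^j+1/n)$, uniformly in $p$ and $\Sigma$. It runs in nearly linear time and needs no smoothness of either link. For one index and $j^*=\infty$, the error is at most $2/n$ (Theorem \ref{th1}).

(ii) We prove a matching impossibility result for converters that must work for all $B$ in dimension $p\ge(enN)^8$, whatever their running time. For finite $j^*$ and polynomially many inputs, the threshold is $n\rho^{2j^*}=1$ up to logarithmic factors (Theorem \ref{th2}).

(iii) We list all classes of single-index links (Proposition \ref{prop}). One class contains linear regression and every link with a strictly monotone mean. Another contains phase retrieval and every even link that is informative about $z^2$. There are infinitely many more.

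(iv) We deduce that the polynomial-time sample exponent, defined with tolerance to slight shrinkage, depends on the link only through its algebra (Corollary \ref{cor2}). This holds for every set of coefficients and covariances, and it uses no hardness conjecture.

\subsection{Related literature}

Brillinger (1982) and Li and Duan (1989) showed that least squares finds the direction of a single index under Gaussian and elliptical designs. Plan and Vershynin (2016), Thrampoulidis, Abbasi and Hassibi (2015) and Neykov, Liu and Cai (2016) obtained high-dimensional versions for the Lasso. These results concern particular estimators and need a nonzero linear component.

Jiang, Ma and Wang (2024) apply the link function to a clipped response. This does not give a linear model in the present sense, and the bias bound in their Proposition 1 can fail. In logistic regression with one covariate uniform on $\{-1,1\}$ and coefficient $1$, their transformed response is $\pm\log(\sqrt n-1)$. Its error term satisfies $E(x\epsilon^*)=\tanh(1/2)\log(\sqrt n-1)-1\to\infty$. We take the question from their paper but use none of its results.

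Damian et al.\ (2024) introduced the generative exponent of a single-index link, which is the lowest positive degree occurring in $\cA(P)$. They showed that it governs statistical query and low-degree complexity. Damian, Lee and Bruna (2025) treat several indices, and Chen et al.\ (2026) treat sparse coefficients. The lower bounds in these papers concern restricted classes of algorithms, whereas a converter compares two links for all algorithms.

The comparison of experiments by randomization is due to Le Cam (1964). The closest work is on its computationally efficient version. Brennan and Bresler (2020) reduce variants of planted clique to sparse mixtures of regressions and related models. Lou, Bresler and Pananjady (2024, 2025) transform responses by signed kernels and rejection sampling. In particular, they convert symmetric mixtures of linear regressions into models with a smooth even mean function and Gaussian noise. Our rejection step is of the same kind, but transforming the response alone cannot handle a general source. For example, if $Y$ is binary, the conditional laws of any transform of $Y$ given $x$ lie on a line segment. We therefore also mix the covariate vectors of several observations.

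Two further ideas have precedents. Extrapolation over added noise levels is the idea of SIMEX (Cook and Stefanski, 1994), and products of independent unbiased estimates are standard in Bernoulli factories (Keane and O'Brien, 1994). To our knowledge, the algebra $\cA(P)$, the general converter and the impossibility theorem are new.

\subsection{Organization and notation}

Section \ref{sec2} defines the algebra, gives the algorithm and states the theorems. Section \ref{sec3} contains examples and applications, and Section \ref{sec4} discusses limitations. The proofs are in the Supplementary material at the end of the paper.

We write $\N=\{0,1,2,\dots\}$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms of a matrix. Norms of functions are taken under standard normal measure. The Hermite polynomials are defined by $e^{t^\top z-|t|^2/2}=\sum_\kappa\He_\kappa(z)t^\kappa/\kappa!$. For a polynomial $q(t)=\sum q_\kappa t^\kappa$, put $Hq=\sum q_\kappa\He_\kappa$, and define $\langle q,q'\rangle=E_\gamma(Hq\,Hq')=\sum\kappa!\,q_\kappa q'_\kappa$.

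\section{Methodology}\label{sec2}

For a bounded measurable transformation $T$ of the response, define
\[
\psi_T(t)=E_P\bigl\{T(Y)e^{t^\top z-|t|^2/2}\bigr\}=\sum_{k\ge0}\psi_{T,k}(t),
\]
where $\psi_{T,k}$ is homogeneous of degree $k$. For every homogeneous $q$ of degree $k$,
\begin{equation}\label{pair}
E_P\{T(Y)\,Hq(z)\}=\langle\psi_{T,k},q\rangle .
\end{equation}
Let $\cV_k(P)$ be the linear space of all $\psi_{T,k}$, and let $\cA(P)$ be the algebra generated by these spaces. Its part $\cA_j(P)$ of degree $j\ge1$ is spanned by the products
\begin{equation}\label{prod}
q=\psi_{T_1,k_1}\cdots\psi_{T_m,k_m},\qquad k_i\ge1,\quad k_1+\dots+k_m=j,\quad |T_i|\le1 .
\end{equation}
Put
\[
j^*=j^*(P,Q)=\inf\{j\ge1:\cV_j(Q)\not\subseteq\cA_j(P)\}.
\]
Then $j^*=\infty$ if and only if $\cA(Q)\subseteq\cA(P)$.

For $r=1$, the algebra is spanned by $t^j$, $j\in\Gamma(P)$. Here $\Gamma(P)\subseteq\N$ consists of all finite sums of degrees $k\ge 1$ for which $E\{\He_k(z)\mid Y\}$ is not almost surely zero. A \emph{numerical semigroup} is a subset of $\N$ that contains $0$, is closed under addition and has finite complement.

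\begin{Proposition}\label{prop}
For $r=1$, the sets that occur as $\Gamma(P)$ are exactly $\{0\}$, the numerical semigroups $\mathcal S$, and their doubles $2\mathcal S$.
\end{Proposition}

\subsection{The conversion algorithm}

Mixing observations into $\sum a_ix_i$, with $\sum a_i^2=1$, preserves the law $N(0,\Sigma)$. It turns the functions $\psi_{T_i}(t)$ into the product $\prod\psi_{T_i}(a_it)$. A signed average over $a_i$ then isolates a single degree in each factor. This gives a bounded, nearly unbiased estimate of $Hq$ at the unobserved index of the mixed row, for every product $q$ in \eqref{prod}. A rejection step turns these estimates into a new response.

Fix integers $K\ge1$ and $0\le J\le K$. The algorithm uses two ingredients.

\emph{Signed weights.} For $1\le k\le K$, Lemma \ref{lem1} provides a finitely supported signed measure $\mu_k$ on $[-1,1]$, with total variation norm $\|\mu_k\|$, such that
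\begin{equation}\label{mu}
\int\alpha^l\,d\mu_k(\alpha)=\mathbb I(l=k)\quad(0\le l\le K),\qquad \|\mu_k\|\le2K^k .
\end{equation}

\emph{A list of terms.} For $1\le j\le J$, choose an orthonormal basis $\mathcal B_j$ of $\cA_j(P)$. Write each $v\in\mathcal B_j$ as a finite sum $\sum\theta q$ of multiples of products \eqref{prod}. Index all the resulting terms by $\nu$, so that term $\nu$ has a degree $j_\nu$, a basis element $v_\nu$, a coefficient $\theta_\nu$ and a product $q_\nu$. Choose $\Lambda\ge1$ such that
\begin{equation}\label{Lam}
\sum_{\nu:\,j_\nu=j}|\theta_\nu|\le\Lambda^j/\sqrt{j!}\qquad(1\le j\le J).
\end{equation}

Set $M_j=(4K\sqrt j)^j$ and $L_j=(2\sqrt K)^j$. For a term of degree $j$, set $\omega_\nu=2\rho^j|\theta_\nu|M_jL_j$, and let $h_\nu$ be $Hv_\nu$ clipped to $[-L_j,L_j]$. We require
\begin{equation}\label{small}
140\,\Lambda K^{3/2}\rho\le1,\qquad r\rho^2\le1/2 .
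\end{equation}
Since $j^j\le e^jj!$ and $8\sqrt e<14$, it follows that
\begin{equation}\label{om}
\sum_{\nu:\,j_\nu=j}\omega_\nu\le2\cdot10^{-j},\qquad \sum_\nu\omega_\nu\le2/9 .
\end{equation}

\begin{center}\small
\begin{tabular}{p{0.94\textwidth}}
\toprule
\textbf{Algorithm 1: One converted observation}\\ \midrule
1. Select term $\nu$ with probability $\omega_\nu$, and write $j=j_\nu$ and $q_\nu=\prod_{i=1}^m\psi_{T_i,k_i}$. If no term is selected, read one observation $(x_0,Y_0)$, set $x'=x_0$, draw $\tilde z\sim\gamma$ and go to Step 5.\\[2pt]
2. Read $(x_i,Y_i)$, $0\le i\le m$. For $1\le i\le m$, draw $\alpha_i$ independently from $|\mu_{k_i}|/\|\mu_{k_i}\|$, and let $\sigma_i$ be the sign of $\mu_{k_i}$ at $\alpha_i$.\\[2pt]
3. Put $a_i=\alpha_i/(2\sqrt m)$ for $i\ge1$ and $a_0=(1-\sum_{i\ge1}a_i^2)^{1/2}$. Compute
\[x'=\sum_{i=0}^ma_ix_i,\qquad U=(2\sqrt m)^j\prod_{i=1}^m\|\mu_{k_i}\|\,\sigma_iT_i(Y_i).\]\\[-8pt]
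4. Draw $\zeta,\zeta'\sim\gamma$ independently. With probability $\frac12\{1+\sgn(\theta_\nu)Uh_\nu(\zeta)/(M_jL_j)\}$ set $\tilde z=\zeta$, and otherwise set $\tilde z=\zeta'$.\\[2pt]
5. Draw $Y'\sim Q(\cdot\mid\tilde z)$ and return $(x',Y')$.\\
\bottomrule
\end{tabular}
\end{center}

By \eqref{mu}, $|U|\le M_j$, so Step 4 is well defined. The converter runs Algorithm 1 $n$ times on disjoint inputs, and it returns an arbitrary output if $2n$ observations do not suffice. The target link enters only in Step 5.

\subsection{Theory of conversion}

We count real arithmetic operations. A uniform or normal draw, an evaluation of one of finitely many fixed transformations $T$, and a draw from $Q(\cdot\mid z)$ each count as one operation.

\begin{Theorem}\label{th1}
Let $P$ and $Q$ be links with $r$ indices.

(a) Fix an integer $1\le j\le j^*(P,Q)$. There is $c=c(P,j)>0$ such that, for all $n\ge2$ and $0<\rho\le c(\log n)^{-3/2}$, Algorithm 1 gives a converter from $2n$ to $n$ observations with
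\[
\err(\Sigma,B)\le4r^{j/2}\sqrt n\,(\rho\tau)^j+2/n\qquad\text{for all }p,\ \Sigma,\ B .
\]

(b) If $r=1$ and $\Gamma(Q)\subseteq\Gamma(P)$, there is $c=c(P)>0$ such that, for the same range of $n$ and $\rho$, the error is at most $2/n$ for all $p$, $\Sigma$, $B$.

In both cases the converter uses $O(np+n\operatorname{polylog}n)$ operations.
\end{Theorem}

The next theorem applies to every converter, including those that know $\Sigma=I_p$ and $\tau=1$ and have unlimited computing power.

\begin{Theorem}\label{th2}
Consider any converter from $N$ to $n$ observations with shrinkage $\rho\in(0,1]$, in dimension $p\ge\max\{r,(enN)^8\}$. Put $\epsilon=\sup_{B^\top B=I_r}\err(I_p,B)$.

(a) If $j=j^*(P,Q)$ is finite, there is $C=C(P,Q)$ such that
\[
\epsilon\ge1-\frac{C\log^{3j}(enN)}{n\rho^{2j}} .
\]

(b) Let $r=1$, let $P$ be the link $Y=\mathbb I(|z|\le1)$, and let $Q$ be the link $Y=|z|$, so that $\Gamma(P)=\Gamma(Q)=2\N$. If $\rho\sqrt{\log n}\to\infty$, then $\epsilon\to1$, however large $N$ is.
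\end{Theorem}

The two theorems combine into a sharp threshold.

\begin{Corollary}\label{cor1}
Let $\rho=n^{-\eta}$ with $\eta>0$. If $\eta>1/(2j^*)$, conversion from $2n$ to $n$ observations is possible with error tending to zero, uniformly in $p$, $\Sigma$ and $B$. If $\eta<1/(2j^*)$, every converter with $N=n^{O(1)}$ has worst-case error tending to one when $p\ge(enN)^8$. In particular, conversion in all dimensions is possible for every $\eta>0$ if and only if $\cA(Q)\subseteq\cA(P)$.
\end{Corollary}

\begin{Remark}
Theorem \ref{th2}(b) shows that the shrinkage in Theorem \ref{th1}(b) cannot be replaced by a constant for all pairs of links. In general, only the exponent $3/2$ can be improved, and not below $1/2$.
\end{Remark}

\begin{Remark}
The source link need not always be known. Let $r=1$, $k\in\{1,2\}$ and $\Gamma(Q)\subseteq k\N$. Suppose that we know only a transformation $|T|\le1$ for which the unknown number $\lambda=E\{T(Y)\He_k(z)\}/k!$ is positive. For each multiple $j$ of $k$, use the single term $v=t^j/\sqrt{j!}$, $\theta=1/\sqrt{j!}$, $q=\psi_{T,k}^{j/k}$. Then $\theta q=\lambda^{j/k}v$, and the proof of Theorem \ref{th1}(b) applies with the output coefficient $\rho\lambda^{1/k}B$.
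\end{Remark}

\section{Examples and applications}\label{sec3}

In the single-index examples, ``converts'' refers to Theorem \ref{th1}(b).

\begin{Example}[Generalized linear models]
Let $r=1$. If $Y$ is integrable and $E(Y\mid z)$ is strictly monotone, then $E(z\mid Y)\ne0$ and $\Gamma(P)=\N$. Hence linear, logistic, probit and Poisson regression all convert into one another, and into every other single-index link. Taking the target $Y=z$ gives, up to total variation $2/n$, the model
\[
Y'=\rho B^\top x'+\varepsilon,\qquad x'\sim N(0,\Sigma),\quad \varepsilon\sim N(0,1-\rho^2\tau^2)\ \text{independent of }x' .
\]
Any linear screening method, including decorrelated forward regression, can be run on these data with whatever guarantee it has in this linear model. If instead $E(z\mid Y)=0$, then $j^*=1$ for the linear target. In the regime of Theorem \ref{th2}, no converter can then push $n\rho^2$ beyond a power of $\log(nN)$.
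\end{Example}

\begin{Example}[Even links]
If $P(\cdot\mid z)=P(\cdot\mid-z)$ and $E(z^2\mid Y)$ is not constant, then $\Gamma(P)=2\N$. This class contains phase retrieval, the symmetric mixture of regressions $Y=\pm z$, and the one-bit link $Y=\mathbb I(|z|\le1)$. Its members convert into one another, and every link of generative exponent one or two converts into them. A computational lower bound for any one member therefore passes to all even links, with shrinkage $(\log n)^{-3/2}$ up to a constant.
\end{Example}

\begin{Example}[Higher exponents]
Two single-index links with the same generative exponent $k$ have $j^*\ge k+1$. By Theorem \ref{th1}(a), each can be converted into the other with vanishing error when $n\tau^{2k+2}\to0$. For stronger signals the exponent is not enough. By Proposition \ref{prop}, there are links whose semigroups are generated by $\{3,4\}$ and by $\{3,5\}$. Both have exponent three, but $j^*=5$ in one direction and $j^*=4$ in the other.
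\end{Example}

\begin{Example}[Several indices]
The algebra contains all polynomials exactly when $\operatorname{Cov}\{E(z\mid Y)\}$ is nonsingular, that is, when sliced inverse regression is exhaustive. These links form the class of multivariate linear regression. Every rotation-invariant link for which $E(|z|^2\mid Y)$ is not constant has the algebra $\R[|t|^2]$, and so lies in the class of $Y=|z|$.
\end{Example}

We next compare computational complexity. For each $p$, let $\Theta_p$ be any set of pairs $(\Sigma,B)$ with $\tau\le1$, such as those with sparse $B$ and a prescribed correlation structure. A \emph{task} assigns a set of correct outputs to each pair. Examples are finding a small set that contains the active variables, approximating the index space, and testing $B=0$.

Define the sample exponent $\mathsf s(P)$ as the infimum of the numbers $s>0$ with the following property. For some $\eta>0$, a polynomial-time algorithm given $\lceil p^s\rceil$ observations from $P_{\Sigma,p^{-\eta}B}$ is correct with probability tending to one, uniformly over $\Theta_p$. Operations are counted as in Theorem \ref{th1}.

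\begin{Corollary}\label{cor2}
For all sets $\Theta_p$ and every task, $\cA(Q)\subseteq\cA(P)$ implies $\mathsf s(P)\le\mathsf s(Q)$. In particular, links with the same algebra have the same sample exponent.
\end{Corollary}

\section{Discussion}\label{sec4}

For Gaussian covariates in high dimensions, the algebra $\cA(P)$ decides which conversions are possible. Any conversion that an unrestricted procedure can achieve with shrinkage $n^{-\eta}$ can be achieved in nearly linear time with an arbitrarily slightly larger $\eta$. The converter never estimates $\Sigma$, so strong correlation does not affect it.

The results have three limitations. Gaussianity is used throughout, because mixing rows must preserve the law of the design. The comparison always involves shrinkage, so it does not cover methods that exploit an exactly noiseless index, and we have not optimized the constants for practical use. Finally, Theorem \ref{th2} concerns converters that work for all $B$ in a large dimension. It does not exclude converters tailored to very sparse coefficients, and it does not show that different algebras have different sample exponents.

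\appendix
\section*{Supplementary material}

We use the following standard facts about Gaussian space (Janson, 1997). If $f\in L^2(\gamma)$ and $E\{f(z)e^{t^\top z-|t|^2/2}\}=\sum_lq_l(t)$, with $q_l$ homogeneous of degree $l$, then $f=\sum_lHq_l$. The operator $O_\tau f(z)=Ef(\tau z+\sqrt{1-\tau^2}\xi)$ multiplies $Hq_l$ by $\tau^l$ and contracts $L^1$. Hypercontractivity gives $\|Hq_l\|_{K+1}\le K^{l/2}\|Hq_l\|_2$. By Mehler's formula, two standard normal vectors with cross-covariance $\varrho I_r$, $0\le\varrho<1$, have joint density
\begin{equation}\label{mehler}
m_\varrho(u,z)=\sum_{l\ge0}\varrho^l\sum_vHv(u)Hv(z)
\end{equation}
with respect to $\gamma\otimes\gamma$. Here $v$ runs over any orthonormal basis of the homogeneous polynomials of degree $l$.

\section{Proof of Theorem \ref{th1}}

\begin{Lemma}\label{lem1}
Measures satisfying \eqref{mu} exist and can be computed in time polynomial in $K$.
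\end{Lemma}

\begin{proof}
Let $\pi$ be a polynomial of degree at most $K$, and let $\|\pi\|$ be its supremum norm on $[-1,1]$. The inequalities of A.~A. and V.~A. Markov give $\|\pi'\|\le K^2\|\pi\|$ and bound the coefficient of $\alpha^k$ by $K^k\|\pi\|$ (Borwein and Erd\'elyi, 1995). By the first, $\|\pi\|$ is at most twice the maximum of $|\pi|$ on the grid $\{i/K^2:|i|\le K^2\}$. The coefficient functional therefore has norm at most $2K^k$ with respect to the maximum on this grid. By duality, it is represented by a signed measure on the grid with at most this norm, which a linear program finds.
\end{proof}

Let $z_i$ be the latent index of the $i$th input in \eqref{model}. Put $z'=\sum a_iz_i$, with $z'=z_0$ if no term is selected. The weights are independent of the data, so $z'\sim\gamma$ in every branch of the algorithm.

\begin{Lemma}\label{lem2}
Given that a term $\nu$ of degree $j$ is selected, let $f_\nu(z')=E(U\mid z')$. Then $\|Hq_\nu\|_2\le M_j$ and $\|f_\nu-Hq_\nu\|_2\le2^{-K-1}M_j$.
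\end{Lemma}

\begin{proof}
By independence and $\sum a_i^2=1$,
\[
E\{Ue^{t^\top z'-|t|^2/2}\}=\prod_{i=1}^m(2\sqrt m)^{k_i}\int\psi_{T_i}\Bigl(\frac{\alpha t}{2\sqrt m}\Bigr)d\mu_{k_i}(\alpha).
\]
By \eqref{mu}, the $i$th factor is $\psi_{T_i,k_i}$ plus terms of degree above $K$. Hence the part of $f_\nu$ of degree at most $K$ is $Hq_\nu$. Since $|f_\nu|\le M_j$, the first claim follows.

Put $z''=m^{-1/2}\sum_{i\ge1}\alpha_iz_i+(1-\sum\alpha_i^2/m)^{1/2}z_0$, and let $\xi\sim\gamma$ be independent of everything else. Since $U$ does not involve observation $0$, the pair $(U,z')$ has the same law as $(U,\frac12z''+\frac{\sqrt3}2\xi)$. Thus $f_\nu=O_{1/2}f$, where $f(z'')=E(U\mid z'')$ is bounded by $M_j$. The part of $f_\nu$ of degree above $K$ therefore has norm at most $2^{-K-1}M_j$.
\end{proof}

For $0\le\varrho\le1$, define
\[
k_\varrho(u,z)=1+\sum_{j=1}^J\varrho^j\sum_{v\in\mathcal B_j}Hv(u)Hv(z).
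\]

\begin{Lemma}\label{lem3}
The pair $(z',\tilde z)$ has a density $g$ with respect to $\gamma\otimes\gamma$ such that $g\ge7/9$ and $\|g-k_\rho\|_1\le2^{-K}$.
\end{Lemma}

\begin{proof}
If no term is selected, $z'$ and $\tilde z$ are independent and standard normal. This has probability at least $7/9$ by \eqref{om}, which gives the lower bound.

Put $\bar h_\nu=h_\nu-E_\gamma h_\nu$. Given $\nu$, the weights and the inputs, Step 4 gives $\tilde z$ the density $1+\sgn(\theta_\nu)U\bar h_\nu/(2M_jL_j)$. Therefore
\[
g=1+\sum_\nu\rho^{j_\nu}\theta_\nu\,f_\nu\otimes\bar h_\nu,
\qquad\text{while}\qquad
k_\rho=1+\sum_\nu\rho^{j_\nu}\theta_\nu\,Hq_\nu\otimes Hv_\nu .
\]
For a term of degree $j$, hypercontractivity yields
\[
\|h_\nu-Hv_\nu\|_1\le L_j^{-K}E|Hv_\nu|^{K+1}\le L_j^{-K}K^{j(K+1)/2}\le2^{-K}L_j .
\]
Since $E_\gamma Hv_\nu=0$, we get $\|\bar h_\nu-Hv_\nu\|_1\le2^{1-K}L_j$. Also $|\bar h_\nu|\le2L_j$. Together with Lemma \ref{lem2}, this gives
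\[
\|f_\nu\otimes\bar h_\nu-Hq_\nu\otimes Hv_\nu\|_1\le3\cdot2^{-K}M_jL_j .
\]
Summing over $\nu$ gives $\|g-k_\rho\|_1\le\frac32\,2^{-K}\sum\omega_\nu\le2^{-K}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Assume \eqref{small} and $J<j^*$.

\emph{Step 1: removing the design.} In \eqref{model} we have $x_i=\Sigma Bz_i+x_i^\perp$, where $x_i^\perp\sim N(0,\Sigma-\Sigma BB^\top\Sigma)$ is independent of $(z_i,Y_i)$. The algorithm never uses the $x_i$ to choose the weights or $Y'$. Consequently, given $(z',Y')$, the vector $x'$ has law $N(\Sigma Bz',\Sigma-\Sigma BB^\top\Sigma)$.

Write $B=\tau B_0$, with $B_0=0$ if $\tau=0$. The last law is obtained by first drawing $u=\tau z'+\sqrt{1-\tau^2}\xi$ and then drawing
\[
x'\sim N(\Sigma B_0u,\ \Sigma-\Sigma B_0B_0^\top\Sigma).
\]
Put $\varrho=\rho\tau$. If $(u,\tilde z)$ had the density $m_\varrho$, then this last draw and Step 5 of the algorithm would produce exactly $Q_{\Sigma,\rho B}$. The actual density $g_\tau$ of $(u,\tilde z)$ is obtained by applying $O_\tau$ to the first argument of $g$. Lemma \ref{lem3} therefore gives
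\[
g_\tau\ge7/9,\qquad\|g_\tau-k_\varrho\|_1\le2^{-K}.
\]

\emph{Step 2: applying the target link.} Step 5 of the algorithm sends a density $f(u,\tilde z)$ to the density $\bar f(u,y)=E_Q\{f(u,z)\mid Y=y\}$ of $(u,Y')$. The reference measure is the product of $\gamma$ and the $Q$-law of $Y$. The map $f\mapsto\bar f$ preserves lower bounds and contracts $L^1$ and $L^2$.

In \eqref{mehler}, choose bases that extend the $\mathcal B_l$, and write $m_\varrho=k_\varrho+d+w$. Here $d$ collects the terms with $1\le l\le J$ and $v\perp\cA_l(P)$, and $w$ collects the terms with $l>J$. For $l\le J$ we have $\cV_l(Q)\subseteq\cA_l(P)$. So \eqref{pair}, applied to $Q$, gives $E_Q\{Hv(z)\mid Y\}=0$ for every term of $d$. Hence $\bar d=0$. There are at most $r^l$ monomials of degree $l$, so $\|w\|_2^2\le2(r\varrho^2)^{J+1}$.

We have shown that $\bar g_\tau-\bar m_\varrho=b-\bar w$ with $\|b\|_1\le2^{-K}$. Using $\bar g_\tau\ge7/9$, and separating the cases $|b|\ge|\bar w|$ and $|b|<|\bar w|$, we obtain
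\[
\bigl(\sqrt{\bar g_\tau}-\sqrt{\bar m_\varrho}\bigr)^2\le\min\bigl\{|b-\bar w|,\tfrac97(b-\bar w)^2\bigr\}\le2|b|+\tfrac{36}7\bar w^2 .
\]
Thus the squared Hellinger distance between one output and $Q_{\Sigma,\rho B}$ is at most
\[
\Delta=2^{1-K}+11(r\varrho^2)^{J+1}.
\]
For $n$ independent outputs, the total variation distance is at most $\sqrt{n\Delta}$.

\emph{Step 3: counting inputs.} One run reads $1+m$ observations, where $m\le j_\nu$, and $m=0$ if no term is selected. By \eqref{om}, $Ee^m\le1+2\sum_{l\ge1}(e/10)^l<1.75$. So $n$ runs need more than $2n$ observations with probability at most $(1.75/e)^n\le1/n$. The total error is at most $\sqrt{n\Delta}+1/n$.

\emph{Step 4: choosing the parameters.} For (a), take $J=j-1$ and $K=j+\lceil3\log_2n\rceil+2$. The list of terms and $\Lambda$ depend only on $P$ and $j$, so \eqref{small} holds if $c$ is small enough. Then $\sqrt{n\Delta}\le1/n+4r^{j/2}\sqrt n\,\varrho^j$.

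For (b), take $J=K=\lceil3\log_2n\rceil+2$. Every additive submonoid of $\N$ is finitely generated. For each minimal generator $k$ of $\Gamma(P)$, choose $|T_k|\le1$ with $\psi_{T_k,k}=\lambda_kt^k$ and $\lambda_k>0$. Writing $l\in\Gamma(P)$ as a sum of generators expresses $t^l/\sqrt{l!}$ as a multiple of a single product \eqref{prod}. Hence \eqref{Lam} holds with $\Lambda=\max(1,\max_k\lambda_k^{-1/k})$, which does not depend on $J$. Again \eqref{small} holds for small $c$. Since $\rho\le1/140$, we get $\Delta\le2^{2-K}\le n^{-3}$, and the error is at most $2/n$.

Forming the vectors $x'$ takes $O(np)$ operations. All other work takes $\operatorname{polylog}n$ operations per output.
\end{proof}

\section{Proof of Theorem \ref{th2}}

Constants $C$ depend only on $P$ and $Q$. We may assume that $n$ exceeds any given constant. Put $D=N+n$, $\ell=\log(enN)$ and $\delta=p^{-1/4}$. The dimension condition implies that $D\delta$, $N^2\delta^2$ and $n^2\delta^2$ are all at most $1/n$.

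Draw $B$ uniformly from the matrices with $B^\top B=I_r$. Let $(X,Y)$ be the input and $(X',Y')$ the output, with observations as rows. Put $Z=XB$, $Z'=X'B$ and $G=XX^\top/p$. For any event determined by $(X',Y',Z')$, its probability under the converter and its probability under the target differ by at most $\epsilon$.

Choose measurably a $p\times n$ matrix $V=V(X,X')$ with orthonormal columns that are orthogonal to the rows of $X$, such that the rows of $X$ and of $V^\top$ span a space containing the rows of $X'$. Then $X'=A_1X+\sqrt p\,A_2V^\top$, where $A=(A_1,A_2)$ is an $n\times D$ matrix determined by $(X,X')$. With $\Xi=\sqrt p\,V^\top B$,
\begin{equation}\label{dec}
Z'=A_1Z+A_2\Xi,\qquad X'X'^\top/p=A_1GA_1^\top+A_2A_2^\top .
\end{equation}
The next lemma shows that, in high dimension, an arbitrary converter can only mix the latent indices linearly.

\begin{Lemma}\label{lem4}
The law of $(X,Z,Y,X',Y',\Xi)$ is within $C/n$ in total variation of the following \emph{ideal law}. The pairs $(z_i,Y_i)$ are i.i.d.\ from $P$. The matrices $X$ and $\Xi$ are standard normal and independent of these pairs and of each other. The converter produces $(X',Y')$ from $(X,Y)$.
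\end{Lemma}

\begin{proof}
The matrix $X$ is standard normal and independent of $B$. Given $X$, the matrix $G^{-1/2}Z$ is distributed as $\sqrt p$ times the first $N$ rows of a uniform $p\times r$ orthonormal frame. Given $(X,Z)$, the component of $B$ orthogonal to the rows of $X$ is independent of $(Y,X',Y')$, and its law is invariant under rotations of that orthogonal complement. The joint law can therefore be generated as follows. Let $\mathsf E=(\mathsf E_1^\top,\Xi^\top)^\top$ be $\sqrt p$ times the first $D$ rows of a uniform frame independent of $X$. Set $Z=G^{1/2}\mathsf E_1$, draw $Y$ given $Z$, and run the converter.

The density of $\mathsf E$ is proportional to $\det(I_r-\mathsf E^\top\mathsf E/p)^{(p-D-r-1)/2}$ (Eaton, 1989, Chapter 7). On the set $\|\mathsf E\|_F^2\le p^{1/4}$, the logarithm of this expression is
\[
-\tfrac12\|\mathsf E\|_F^2+O(Dp^{-3/4}+p^{-1/2}).
\]
Both this law and the standard normal law have $E\|\mathsf E\|_F^2=Dr$, so both give this set probability at least $1-Dr\delta$. Their total variation distance is therefore $O(D\delta)$.

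If $\mathsf E$ is standard normal, the columns of $Z$ are i.i.d.\ $N(0,G)$ given $X$. Their joint law is within $\frac32\sqrt r\,\|G-I\|_F$ of the standard normal law (Devroye, Mehrabian and Reddad, 2018). Since $E\|G-I\|_F^2=N(N+1)/p$, the lemma follows.
\end{proof}

We now work under the ideal law, with $Z'$ defined by \eqref{dec}. Let $\cF=\sigma(X,Y,X',Y')$. Denote the rows of $Z$, followed by those of $\Xi$, by $w_1,\dots,w_D$. Given $\cF$, the matrix $A$ is fixed and the $w_i$ are independent. The first $N$ have the conditional laws of $z$ given $Y_i$, and the others have law $\gamma$. The rows of $Z'$ are $z'_u=\sum_iA_{ui}w_i$.

\begin{Lemma}\label{lem5}
If $q$ is homogeneous of degree $j$ and orthogonal to $\cA_j(P)$, and $b\in\R^D$ is an $\cF$-measurable unit vector, then $E\{Hq(\sum b_iw_i)\mid\cF\}=0$.
\end{Lemma}

\begin{proof}
Put $\phi_y(t)=E_P(e^{t^\top z-|t|^2/2}\mid Y=y)$, with homogeneous parts $\phi_{y,k}$. This function is entire for almost every $y$, because $Ee^{|z|^2/4}<\infty$. If $v$ is homogeneous of degree $k$ and orthogonal to $\cV_k(P)$, then
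\[
E\{T(Y)\langle\phi_{Y,k},v\rangle\}=\langle\psi_{T,k},v\rangle=0
\]
for all bounded $T$. Hence $\phi_{Y,k}\in\cV_k(P)$ almost surely. Now
\[
E\bigl\{e^{t^\top\sum b_iw_i-|t|^2/2}\mid\cF\bigr\}=\prod_{i\le N}\phi_{Y_i}(b_it),
\]
and the part of degree $j$ of this product lies in $\cA_j(P)$. The required conditional expectation is the inner product of that part with $q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}(a)]
By the definition of $j=j^*$, there are $|T|\le1$ and a homogeneous $q\perp\cA_j(P)$ of degree $j$ and norm one such that $f=Hq$ satisfies $\lambda=E_Q\{T(Y)f(z)\}>0$. Let $R=C_1\ell$ for a large constant $C_1$, and define $W=\sum_{u=1}^nT(Y'_u)f(z'_u)$ and the events
\[
\cE_1=\{\|X'X'^\top/p-I\|_2\le\delta\},\quad
\cE_2=\{\max_u|z'_u|\le R\},\quad
\cE_3=\{W\ge n\lambda\rho^j/2\}.
\]
Put $\cE=\cE_1\cap\cE_2\cap\cE_3$.

\emph{Step 1: the target.} Under the target, $X'$ is standard normal, so $\cE_1$ and $\cE_2$ fail with probability at most $C/n$. The terms of $W$ are i.i.d.\ with mean $\lambda\rho^j$ and second moment at most one. By Chebyshev's inequality, $\cE$ has probability at least $1-C/(n\rho^{2j})$.

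\emph{Step 2: conditional tails under the ideal law.} Consider the $\cF$-measurable event
\[
\mathcal G=\Bigl\{\|G-I\|_2\le\delta,\quad\sum_{i\le D}E(e^{|w_i|^2/4}\mid\cF)\le2^{r/2}Dn\Bigr\}.
\]
By Markov's inequality, it fails with probability at most $C/n$. Work on $\mathcal G\cap\cE_1\in\cF$, and take all probabilities and moments conditionally on $\cF$.

By \eqref{dec}, $\|AA^\top-I\|_2\le4\delta$. Thus $\|A\|_2\le2$, and each row $A_u$ has length $1+O(\delta)$. The second condition in $\mathcal G$ and Jensen's inequality show that $\max_i|w_i|$ is sub-Gaussian with norm at most $C\sqrt\ell$. Put $\bar z_u=E(z'_u\mid\cF)$. By independence of the $w_i$, the vector $z'_u-\bar z_u$ is also sub-Gaussian with norm at most $C\sqrt\ell$.

If $|\bar z_u|>2R$ for some $u$, then $\cE_2$ has conditional probability at most $Ce^{-R^2/(C\ell)}\le C/n$. We may therefore assume that $|\bar z_u|\le2R$ for all $u$. Then every $1+|z'_u|$ has $L^{4j}$ norm at most $C\ell$.

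\emph{Step 3: the conditional mean.} Lemma \ref{lem5} gives $E\{f(z'_u/|A_u|)\mid\cF\}=0$. Moreover,
\[
|f(z'_u)-f(z'_u/|A_u|)|\le C\delta(1+|z'_u|)^j .
\]
Since $T(Y'_u)$ is $\cF$-measurable, $|E(W\mid\cF)|\le Cn\delta\ell^j\le C\ell^j$.

\emph{Step 4: the conditional variance.} Let $W^{(i)}$ be obtained by replacing $w_i$ with a conditionally independent copy $w_i+d_i$. Taylor's formula is exact for the polynomial $f$, so
\[
W^{(i)}-W=\sum_{1\le|\kappa|\le j}\frac{d_i^\kappa}{\kappa!}\sum_uA_{ui}^{|\kappa|}\,g_{\kappa,u},
\qquad g_{\kappa,u}=T(Y'_u)\,\partial^\kappa f(z'_u),
\]
where $|\kappa|$ is the order of the multi-index $\kappa$. The matrix with entries $A_{ui}^l$ is a submatrix of the Kronecker power $A^{\otimes l}$, so its spectral norm is at most $2^l$. Consequently,
\[
\sum_i(W^{(i)}-W)^2\le C\bigl(1+\max_i|d_i|\bigr)^{2j}\sum_{\kappa}\sum_ug_{\kappa,u}^2 .
\]
The Efron--Stein and Cauchy--Schwarz inequalities, together with Step 2, give $\operatorname{Var}(W\mid\cF)\le Cn\ell^{3j}$.

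Steps 3 and 4 show that $\cE_3$ has conditional probability at most $C\ell^{3j}/(n\rho^{2j})$. With Step 2 and Lemma \ref{lem4}, the same bound, with a larger $C$, holds for the probability of $\cE$ under the actual converter. Comparison with Step 1 proves (a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}(b)]
Both links are even and have nonconstant $E(z^2\mid Y)$, so both semigroups equal $2\N$. Let $u^*$ be the first index that maximizes $Y'_u$, put $b=\frac12\rho\sqrt{\log n}\to\infty$, and consider the event $\cE_1\cap\{|z'_{u^*}|\ge b\}$.

Under the target, $Y'_u=|\tilde z_u|$ and $z'_u=\rho\tilde z_u+\sqrt{1-\rho^2}\xi_u$, with all $\tilde z_u$ and $\xi_u$ independent and standard normal. Since $Y'_{u^*}\ge\sqrt{\log n}$ with probability tending to one, the event has probability tending to one.

Under the ideal law, $u^*$ is $\cF$-measurable, and the $w_i$ have conditional mean zero and bounded conditional variance. On $\cE_1\cap\{\|G-I\|_2\le\delta\}$ we have $\|A\|_2\le2$, and hence $E(z_{u^*}'^2\mid\cF)\le C$. By Lemma \ref{lem4}, the event has probability at most $C/b^2+C/n\to0$ under the actual converter.
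\end{proof}

\section{Proofs of Proposition \ref{prop} and the corollaries}

\begin{proof}[Proof of Proposition \ref{prop}]
Suppose that $\Gamma(P)\ne\{0\}$, and let $d$ be its greatest common divisor. Then $\Gamma(P)/d$ is a numerical semigroup, so we must exclude $d\ge3$.

For $|T|\le1$, the entire function $F=\psi_T$ satisfies $|F(a+ib)|\le e^{b^2/2}$ and $F(e^{2\pi i/d}t)=F(t)$. Hence $|F|\le1$ on the lines $e^{2\pi il/d}\R$, $l\in\mathbb Z$. If $d\ge3$ and $d\ne4$, these lines cut the plane into sectors of opening less than $\pi/2$. Since $F$ has order at most two, the Phragm\'en--Lindel\"of principle shows that $F$ is bounded.

If $d=4$, we argue as in the proof of Hardy's uncertainty principle. For $\varepsilon>0$, the function $F(t)e^{i\varepsilon t^2}$ is bounded by one on the two positive half-axes and on the ray $b=4\varepsilon a$, $a\ge0$. This ray divides the first quadrant into two sectors of opening less than $\pi/2$, so the bound holds on the whole quadrant. Letting $\varepsilon\to0$ and using the rotational symmetry shows again that $F$ is bounded.

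Thus, if $d\ge3$, every $\psi_T$ is constant by Liouville's theorem. This contradicts $\Gamma(P)\ne\{0\}$.

Conversely, let $\mathcal S$ be a numerical semigroup, and let $J$ exceed its minimal generators and all elements of its complement. The Gram matrix of $\He_0,\dots,\He_J$ under $\gamma$ restricted to $[-1,1]$ is nonsingular. So some polynomial $\pi$ gives a bounded function $f=\pi\,\mathbb I_{[-1,1]}$ with $E(f\He_l)=\mathbb I(l\in\mathcal S)$ for $0\le l\le J$. The link with $Y\in\{-1,1\}$ and $E(Y\mid z)=f(z)/\|f\|_\infty$ has $\Gamma=\mathcal S$. The same construction with even polynomials gives $2\mathcal S$, and an independent response gives $\{0\}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
If $\eta>1/(2j^*)$, choose a finite $j\le j^*$ with $\eta j>1/2$ and apply Theorem \ref{th1}(a). If $\eta<1/(2j^*)$, then $n\rho^{2j^*}$ is a positive power of $n$, and Theorem \ref{th2}(a) applies.
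\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
Suppose that an algorithm succeeds with $n=\lceil p^s\rceil$ observations from $Q_{\Sigma,p^{-\eta}B}$. Apply Theorem \ref{th1}(a), with $\rho=p^{-\eta/2}$ and a fixed integer $j>s/\eta$, to $2n$ observations from $P_{\Sigma,p^{-\eta/2}B}$. The error tends to zero uniformly over $\Theta_p$. Running the algorithm on the converted data therefore solves the task for $P$ in polynomial time, so $\mathsf s(P)\le s$.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Borwein, P. and Erd\'elyi, T. (1995). \emph{Polynomials and Polynomial Inequalities}. Springer.
\item Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. \emph{Conference on Learning Theory}.
\item Brillinger, D. R. (1982). A generalized linear model with ``Gaussian'' regressor variables. In \emph{A Festschrift for Erich L. Lehmann}. Wadsworth.
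\item Chen, S., Wu, B., Lu, M., Yang, Z. and Wang, T. (2026). Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. arXiv:2606.15219.
\item Cook, J. R. and Stefanski, L. A. (1994). Simulation-extrapolation estimation in parametric measurement error models. \emph{J. Amer. Statist. Assoc.} 89, 1314--1328.
\item Damian, A., Lee, J. D. and Bruna, J. (2025). The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. Preprint.
\item Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.
\item Devroye, L., Mehrabian, A. and Reddad, T. (2018). The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693.
\item Eaton, M. L. (1989). \emph{Group Invariance Applications in Statistics}. Institute of Mathematical Statistics.
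\item Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\item Jiang, X., Ma, Y. and Wang, H. (2024). Decorrelated forward regression for high dimensional data analysis. arXiv:2408.12272.
\item Keane, M. S. and O'Brien, G. L. (1994). A Bernoulli factory. \emph{ACM Trans. Model. Comput. Simul.} 4, 213--219.
\item Le Cam, L. (1964). Sufficiency and approximate sufficiency. \emph{Ann. Math. Statist.} 35, 1419--1455.
\item Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. \emph{Ann. Statist.} 17, 1009--1052.
\item Lou, M., Bresler, G. and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. Preprint.
\item Lou, M., Bresler, G. and Pananjady, A. (2025). Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs. Preprint.
\item Neykov, M., Liu, J. S. and Cai, T. (2016). $L_1$-regularized least squares for support recovery of high dimensional single index models with Gaussian designs. \emph{J. Mach. Learn. Res.} 17. arXiv:1511.08102.
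\item Plan, Y. and Vershynin, R. (2016). The generalized Lasso with non-linear observations. \emph{IEEE Trans. Inform. Theory} 62, 1528--1537.
\item Thrampoulidis, C., Abbasi, E. and Hassibi, B. (2015). The LASSO with non-linear measurements is equivalent to one with linear measurements. arXiv:1506.02181.
\item Wang, H. (2009). Forward regression for ultra-high dimensional variable screening. \emph{J. Amer. Statist. Assoc.} 104, 1512--1524.
\item Wang, X. and Leng, C. (2016). High dimensional ordinary least squares projection for screening variables. \emph{J. R. Stat. Soc. B} 78, 589--611.
\end{list}

\end{document}
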